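# The Worst-case Price of Lift-and-coast Driving with One Power Setting for Energy-limited Race Cars

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds what an energy-limited race car loses when its driver may only hold full throttle, at one adjustable power setting, or lift ahead of a corner. We use the constant-efficiency point-mass model of van den Eshof, de Vries and Salazar on flat tracks of piecewise constant curvature, and assume moderate downforce and drag at traction-limited speeds. We first convert any lap into a lift-and-coast lap with the same lap time and at most $K$ times the energy. Without cornering drag, $K=(q+2)^3/(27q)$, where $q>1$ solves $(q-1)^2(q+8)=18/(1-\eta)$ and $\eta<1$ is the round-trip efficiency. For cars that also have no rolling resistance, we construct extreme tracks showing that $K$ is optimal, even with any fixed number of lifts per straight. The worst-case lap-time ratio at equal energy is then exactly $\sqrt K$. For such cars without regeneration this is a loss of 13.5%, whereas the previously proposed rule of lowering the power until the singular speed is avoided has a worst-case loss of at least 20%.

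## I. Introduction

A racing driver can obey a signal to lift, but cannot be expected to track a prescribed power profile. Van den Eshof, de Vries and Salazar [1] derive an energy management policy that respects this restriction: full throttle, then coasting, then braking for the next apex. The policy has one exception. Under a tight budget the optimal car reaches a singular speed and holds it on partial throttle. One remedy proposed in [1, Sec. II-A] is to lower the full-throttle power until this speed is no longer reached.

The remedy restores simple cues, but it optimizes a weaker car. A long straight calls for a low power setting, to limit drag, while the exit of a slow corner calls for a high one. We ask how much this conflict can cost, and how much of the cost a better choice of setting and cues can recover.

*Related Literature:* The closest work besides [1] is [2], which tunes lift points and a throttle map and reports time losses of at most 0.22% in its case studies. Optimal racing with a freely modulated throttle is treated in [3]. In train control, speed holding with discrete throttle settings is approximated by alternating power and coast phases [4], and such oscillations are optimal in the long run for on/off vehicles with switching costs under steady conditions [5]. General rounding bounds for on/off controls vanish as the switching grid is refined [6]. These approaches rely on repeated switching along a straight. We know of no earlier track-independent bound for one power setting and one lift per apex.

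*Statement of Contributions:* We prove three results.

1. Under Assumption 1 below, every lap can be converted into a lift-and-coast lap with equal time and at most $K$ times the energy (Theorem 1). This covers friction ellipses, downforce, rolling resistance, limited regenerative power and, with a larger $K$, bounded cornering drag.
2. Without rolling resistance and cornering drag, no choice of power setting and cues improves on $K$ in energy or $\sqrt K$ in time, for any fixed number of lifts per straight (Theorem 2).
3. For the same cars, avoiding the singular speed has a worst-case time ratio strictly larger than $\sqrt K$ (Theorem 3).

The construction adapts the backward and forward passes of time-optimal speed planning [7]. Its analysis uses a storage function [8], in the way potentials are used in competitive analysis [9].

## II. Methodology

In this section we state the problem, construct the lift-and-coast lap, and compare its energy with that of the original lap.

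The track has length $L$ and consists of finitely many segments $[s_i,s_{i+1}]$ of constant curvature $\kappa$, extended periodically to all $i\in\mathbb Z$. In the units given in the Appendix, the model of [1] relates the speed $v(s)$ to the net tire force $F_v$ by

$$vv'=F_v-D_v,\qquad D_v=c+\gamma(s)v^2,\qquad 1\le\gamma(s)\le\Gamma. \tag{1}$$

Here $c\ge0$ is the rolling resistance and $\gamma-1$ describes cornering drag. The power and grip limits are

$$F_v\le P/v,\qquad |F_v|\le G(s,v):=\sqrt{(G_0+dv^2)^2-(\mu_x\kappa v^2/\mu_y)^2}, \tag{2}$$

with static grip $G_0>0$ and downforce coefficient $d\ge0$. Let $w_i$ be the speed at which $G$ vanishes on segment $i$, with $w_i=\infty$ if there is none. Speeds up to $w_i$ are *admissible* on that segment.

A *lap* is a positive, $L$-periodic, Lipschitz function with admissible values that satisfies (1) and (2) almost everywhere. An *apex* is a point $s_i$ with $v(s_i)=w_i$.

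For admissible $u$ and $0\le r\le1$ we have

$$G(s,ru)\ge r^2G(s,u)+(1-r^2)G_0, \tag{3}$$

$$G(s,ru)^2\ge(1-r^2)\,G_0\big((1+r^2)G_0+2dr^2u^2\big). \tag{4}$$

Inequality (3) holds because $G$ is the geometric mean of two affine functions of $v^2$, and hence concave in $v^2$. Inequality (4) holds because the lateral term in (2) at speed $ru$ has magnitude at most $r^2(G_0+du^2)$.

Let $\eta\in[0,1)$ be the round-trip efficiency and $P_r>0$ the regenerative power limit. A car without regeneration has $\eta=0$. Write $F^\pm=\max\{\pm F,0\}$. The lap time and energy are

$$T(v)=\int_0^L\frac{ds}{v},\qquad W(v)=\int_0^L\big(F_v^+-\eta\min\{F_v^-,P_r/v\}\big)\,ds .$$

By periodicity, the energy splits into drag and braking losses:

$$W(v)=\int_0^L(D_v+Q_v)\,ds,\qquad Q_v:=F_v^--\eta\min\{F_v^-,P_r/v\}\ge(1-\eta)F_v^- . \tag{5}$$

A lap is *on/off with cap* $p\in(0,P]$ if it consists of finitely many phases of two kinds:

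- *throttle phases*, in which $F_v=\min\{p/v,G(s,v)\}$;
- *lifts*, in which $F_v\le0$.

It is a *lift-and-coast lap* if, in addition, every lift ends at an apex. Such a lap has at most one lift on each segment.

Every lap with power at most $p$ satisfies $v\le y$, where the terminal speed $y$ is defined by

$$p=y^3+cy. \tag{6}$$

Indeed, $v$ is periodic and decreases wherever it exceeds $y$.

**Problem 1** *(Price of Lift-and-coast Driving).* Find the smallest factor such that, on every track, every lap time achievable with energy $W$ is achievable by a lift-and-coast lap with at most that factor times $W$.

For the upper bound we need a condition at the base speed $v_b$, defined by $P/v_b=G_0+dv_b^2$. This is the speed above which the car is power-limited on a straight.

**Assumption 1.** At the base speed, downforce is at most the weight, that is, $dv_b^2\le G_0$. At admissible speeds $v\le v_b$, the drag satisfies $D_v\le G_0/3$. Finally, $\Gamma\le12$.

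Let $q>1$ and $K$ be defined by

$$(q-1)^2(q+8)=\frac{18\,\Gamma}{1-\eta},\qquad K=\frac{(q+2)^3}{27q}=1+\frac{2\Gamma}{3q(1-\eta)}. \tag{7}$$

The two expressions for $K$ agree because $(q+2)^3-27q=(q-1)^2(q+8)$. We also set

$$\beta=(1-\eta)(K-1)=\frac{2\Gamma}{3q}.$$

Then $\beta\le K-1$. Moreover $q>2$ always, and $q\ge4$ when $\Gamma\ge6$, so Assumption 1 gives $\beta\le2$.

### A. Conversion Algorithm

Fix any reference lap $u$. It need not be optimal.

**Algorithm 1** *(Conversion of $u$).*

1. From each finite corner limit, integrate backward without throttle, coasting except where this would drop below $u$. Let $U$ be the lower envelope of these curves.
2. For a cap $p$, apply full throttle until $U$ is met, follow $U$ to the next apex, and repeat. Let $v_p$ be the periodic profile obtained.
3. Adjust $p$ until $T(v_p)=T(u)$.

**Lemma 1.** *Under Assumption 1, there is a lift-and-coast lap $v$, with some cap $p\le P$, such that $T(v)=T(u)$ and, almost everywhere,*

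$$F_v=\min\{p/v,G(s,v)\}\ \text{ if } v<u,\qquad F_v=F_u\ \text{ if } v=u,\qquad F_v\ge0\ \text{ if } v>u. \tag{8}$$

*Proof. Backward pass.* Put $\Lambda(s)=\int_0^s\gamma$ and

$$I(s,x)=\tfrac12e^{2\Lambda(s)}x^2+c\int_0^se^{2\Lambda}.$$

Along any speed profile with force $F$, equation (1) gives $dI/ds=e^{2\Lambda}F$. For $w_i<\infty$ and $s\le s_i$, define $U_i(s)\ge u(s)$ by

$$I(s,U_i(s))=\max\Big\{I(s_i,w_i),\ \max_{s\le t\le s_i}I(t,u(t))\Big\}.$$

Then $U_i(s_i)=w_i$. The force of $U_i$ is nonpositive, and it is zero where $U_i>u$.

Let $U(s)=\inf\{U_i(s):s_i\ge s\}$, with $U=\infty$ if all $w_i$ are infinite. Otherwise the infimum is locally a finite minimum, because $I(s_i,w_i)\to\infty$. Thus $U$ is periodic, $U\ge u$, and inside each segment $U$ has the two force properties just stated. At a junction,

$$U(s_i)=\min\{w_i,U(s_i^+)\}. \tag{9}$$

*Forward pass.* Fix $p$, and let $0<v(s_i)\le\min\{y,U(s_i)\}$. On segment $i$, let $V$ be the full-throttle solution starting from $v(s_i)$:

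$$(\ln V)'=\varphi(V)-\gamma,\qquad \varphi(V)=\frac{\min\{p/V,G(s,V)\}-c}{V^2}.$$

The right-hand side is positive near zero and nonpositive at $\min\{y,w_i\}$. Hence $V$ exists on the whole segment, with values in $(0,\min\{y,w_i\}]$.

On this range $\varphi$ is strictly decreasing. For the power branch this follows from $p\ge cV$. For the grip branch it follows because $G-c$ is concave in $V^2$ and positive at zero. So solutions are unique forward in $s$, and the distance between the logarithms of two solutions strictly decreases while it is positive.

Set $v=\min\{V,U\}$ on the segment. Since $I$ is nondecreasing along $V$ and nonincreasing along $U$, the segment consists of a throttle phase followed by a lift, either of which may be empty. In the lift, the car either coasts at an admissible speed or has the speed and force of $u$. Thus (2) and (8) hold. By (9), a lift that reaches a junction either meets an apex there or continues through the next segment.

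*Periodicity.* One round of the forward pass defines a map $\Pi_p$ of $(0,\min\{y,U(s_0)\}]$ into itself that strictly decreases logarithmic distances. Since $\varphi(V)\to\infty$ as $V\to0$ and $U\ge\min u$, we have $\Pi_p(x)>x$ for all small $x$, locally uniformly in $p$. Hence $\Pi_p$ has exactly one fixed point, which defines a lap $v_p$. Speed decreases in a lift, so no lift lasts a whole lap, and every lift ends at an apex.

*Choice of cap.* If $p_n\to p>0$, the laps $v_{p_n}$ are uniformly Lipschitz, bounded, and bounded away from zero. Every limit point is a periodic forward pass for $p$, so it equals $v_p$. Thus $T(v_p)$ is continuous in $p$.

As $p\to0$, we have $T(v_p)\ge L/y\to\infty$. For $p=P$, the reference lap satisfies $(\ln u)'\le\varphi(u)-\gamma$ and $u\le U$, so a forward pass starting at or above $u$ stays there. Consequently $\Pi_P(u(s_0))\ge u(s_0)$, the fixed point is at least $u(s_0)$, and $v_P\ge u$. The intermediate value theorem gives the required $p$. ∎

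### B. Energy Comparison

The converted lap is slower than $u$ in some places and faster in others. The next lemma accounts for both.

**Lemma 2.** *Under Assumption 1, let $u,v,p$ be as in Lemma 1, and put $\mu=3\beta y^3$. There is a periodic Lipschitz function $\Omega$ such that, almost everywhere,*

$$\Delta:=\mu\Big(\frac1v-\frac1u\Big)+D_v-KD_u+\Omega'\le\beta F_u^- . \tag{10}$$

*Proof.* We define $\Omega$ as a locally Lipschitz function of $(u,v)$, separately for $v\ge u$ and $v\le u$. Both definitions give $-\beta u^2/2$ when $v=u$.

*Case $v=u$.* Almost everywhere on this set, $\Omega'=-\beta(F_u-D_u)$. Then (10) follows from $K\ge1+\beta$.

*Case $v>u$.* Let $\mu_0=\mu/\Gamma=2y^3/q$ and $H(x)=\mu_0/x+Kx^2$. The minimum of $H$ is attained at $x_0=y/(qK)^{1/3}<y$. By (7), its value is

$$H(x_0)=\frac{3\mu_0}{2x_0}=\frac{q+2}{q}\,y^2=H(y)-(K-1)y^2 .$$

For $0<x\le y$ define

$$\psi(x)=\frac{H(x)-H(\min\{x,x_0\})}{(K-1)x^2}.$$

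Then $\psi=0$ on $(0,x_0]$ and $\psi(y)=1$. In between, $(K-1)\psi'(x)=3\mu_0(x/x_0-1)/x^4\ge0$. Set

$$\Omega=-\beta\int_0^u\psi(x)\,x\,dx-\beta\int_0^v(1-\psi(x))\,x\,dx .$$

Since $H(\min\{x,x_0\})$ is nonincreasing and $u<v\le y$,

$$(K-1)\big[\psi(u)u^2+(1-\psi(v))v^2\big]\le\mu_0\Big(\frac1u-\frac1v\Big)+Ku^2-v^2 .$$

Now use $F_v\ge0$, $\beta\le K-1$, $\psi(u)+1-\psi(v)\le1$ and $\gamma\mu_0\le\mu$:

$$\begin{aligned}\Omega'&\le\beta F_u^-+(K-1)\big[\psi(u)D_u+(1-\psi(v))D_v\big]\\&\le\beta F_u^-+(K-1)c+\mu\Big(\frac1u-\frac1v\Big)+\gamma(Ku^2-v^2).\end{aligned}$$

This is (10).

*Case $v<u$.* Here the friction ellipse can delay the converted car as it catches up. This case is proved in the Appendix. ∎

## III. Results

We first state the guarantee, then construct tracks on which it is tight, and finally compare it with the rule of [1].

### A. Guarantee for the Converted Lap

**Theorem 1.** *Let Assumption 1 hold, and let $u$ be any lap.*

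*(a) There is a lift-and-coast lap $v$ with $T(v)=T(u)$ and $W(v)\le KW(u)$. It brakes only where $u$ brakes, and then with the same speed and force.*

*(b) If $W(u)\le B$ and $B>KcL$, there is a lift-and-coast lap $v$ with $W(v)\le B$ and*

$$T(v)=\sqrt{K\,\frac{B-cL}{B-KcL}}\;T(u).$$

*For $c=0$ this factor is $\sqrt K$.*

*Proof.* (a) Take $v$ from Lemma 1. The statement about braking follows from (8), and it gives $Q_v\le Q_u$. Integrate (10) over a lap. The terms with $\mu$ and $\Omega'$ vanish, so by (5),

$$\int D_v\le K\int D_u+\beta\int F_u^-\le K\int D_u+(K-1)\int Q_u .$$

Adding $\int Q_v\le\int Q_u$ proves the claim.

(b) For $0<\alpha<1$, the profile $\alpha u$ has force $\alpha^2F_u+(1-\alpha^2)c$. It satisfies the grip limit by (3) and $c\le G_0$. It satisfies the power limit because $cu\le P$ by (6). From $Q_v=\max\{(1-\eta)F_v^-,\,F_v^--\eta P_r/v\}$ we get $Q_{\alpha u}\le\alpha^2Q_u$, and hence

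$$W(\alpha u)\le cL+\alpha^2(B-cL).$$

Choose $\alpha$ so that the right-hand side equals $B/K$, and apply (a) to $\alpha u$. ∎

In particular, if the reference lap uses the bang-bang braking inputs of [1], so does the lap in (a).

### B. A Matching Lower Bound

For the rest of this section, fix any car with $c=0$ and no cornering drag, so that $\Gamma=1$. Assumption 1 is not needed for the lower bounds.

**Theorem 2.** *For such a car, every $k\ge1$ and every $\varepsilon>0$, there are a track and a lap $u$ with the following property. Every on/off lap $v$, with any cap and at most $k$ lifts on each straight, satisfies*

$$T(v)\le T(u)\ \Rightarrow\ W(v)\ge(K-\varepsilon)W(u),$$

$$W(v)\le W(u)\ \Rightarrow\ T(v)\ge(\sqrt K-\varepsilon)T(u).$$

Thus, if the car also satisfies Assumption 1, the answer to Problem 1 is exactly $K$, and the worst-case time ratio at equal energy is exactly $\sqrt K$.

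*The tracks.* Put $b=2/(3(1-\eta))$ and fix $\theta\in(0,1)$. For each large $n$, choose the unit of time so that $G_0,P,P_r\ge2n^2$. This changes neither the car nor any ratio of times or energies.

Take a closed polygon with two long sides of length $\theta n/2$, whose far ends are joined by a zigzag of $N\sim3b(1-\theta)n^3$ short sides of length $\ell=1/(3bn^3)$. Round off the vertices with arcs of a common radius $\delta$. For fixed $n$, the corner limit $w$ is of order $\sqrt\delta$ and the total corner length is of order $\delta$. We can therefore take $\delta$ so small that:

- $w=o(1/n)$;
- the side lengths change by a factor $1+o(1)$;
- driving all corners at speed $w/2$ takes time at most one.

The reference lap $u_n$ takes the corners at speed $w/2$, which is feasible by (3). It holds speed $1$ on the long straights and $1/n$ on the short ones, and changes speed with $|u_nu_n'|=n^2$. The speed changes take a vanishing share of the length and time of each straight, and all braking is regenerative. A short straight takes time $(1+o(1))/(3bn^2)$ and contributes at most $(1+o(1))/(3bn^2)$ to (5). Therefore

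$$T(u_n)\le n+o(n),\qquad W(u_n)\le n+o(n). \tag{11}$$

The performance of on/off laps on these tracks is described by

$$\mathcal T(y,\xi)=\frac\theta y+(1-\theta)\Big(\frac1\xi+\frac{b\xi^2}{2y^3}\Big),\qquad \mathcal W(y,\xi)=\theta y^2+(1-\theta)\xi^2 .$$

**Lemma 3.** *Let $v_n$ be on/off laps on these tracks, with caps $p_n=y_n^3$ and at most $k$ lifts per straight. Suppose that $T(v_n)/n\to\tau<\infty$ and $W(v_n)/n\to\omega<\infty$. Then, along a subsequence, both $y_n$ and $\max v_n$ tend to some $y\in(0,\infty)$. Moreover, there is $\xi>0$ with $\xi^3\le y^3/b$ such that*

$$\tau\ge\mathcal T(y,\xi),\qquad\omega\ge\mathcal W(y,\xi).$$

*Proof.* We measure energy by the nonnegative density in (5).

*Long straights.* These take time at least $(1+o(1))\theta n/y_n$. We may therefore assume $y_n\to y\in(0,\infty]$.

Fix $0<x_1<x_2<y$. While $v_n\in[x_1,x_2]$ on a straight, we have $v_nv_n'\le-x_1^2$ in a lift. In a throttle phase we have

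$$v_nv_n'\ge\min\{p_n/x_2,G_0\}-x_2^2,$$

which exceeds a positive constant for large $n$. Each of the at most $2k+1$ phases thus spends a bounded distance in this speed range.

The distance driven below speed $x_1$ is at most $x_1T(v_n)$. So the long straights use energy at least $x_2^2(\theta-x_1\tau-o(1))n$. Letting $x_1\to0$ and $x_2\to y$ shows that $y<\infty$ and $\max v_n\to y$. It also gives the terms of $\mathcal T$ and $\mathcal W$ that carry the weight $\theta$.

*Short straights.* Let $X=\xi_j/n$ be the peak speed on short straight $j$. The entry and exit speeds are at most $w$, and $(v_n^3)'\le3p_n$. Hence, at distance $s$ from the entry,

$$v_n\le\min\{X,(w^3+3p_ns)^{1/3}\}.$$

In particular, $\xi_j^3\le p_n/b+o(1)$. Integrating the reciprocal of this bound shows that the straight takes time at least

$$(1+o(1))\frac\ell X+\frac{X^2-3w^2}{6p_n}=\frac{1}{3bn^2}\Big(\frac{1+o(1)}{\xi_j}+\frac{b\xi_j^2}{2p_n}-o(1)\Big).$$

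Slowing from $X$ to the exit speed dissipates at least

$$\frac{(1-\eta)(X^2-w^2)}2=\frac{\xi_j^2-o(1)}{3bn^2}.$$

The errors are uniform in $j$. By Jensen's inequality, the mean of $1/\xi_j$ is at least the reciprocal of the root mean square of the $\xi_j$. Sum over $j$ and let $\xi$ be a limit point of this root mean square. It is positive because $\tau<\infty$. ∎

**Lemma 4.** *There is $\theta^*\in(0,1)$ such that, for $\theta=\theta^*$, we have $\mathcal T^2\mathcal W\ge K$ for all $y,\xi>0$. Equality requires $\xi^3=y^3/(b+q)$.*

*Proof.* Put $\nu^3=\mathcal W/\mathcal T$ and $t=y^3/\nu^3$. Then

$$3\nu^2(\mathcal T^2\mathcal W)^{1/3}=2\nu^3\mathcal T+\mathcal W=\theta\Big(\frac{2\nu^3}y+y^2\Big)+(1-\theta)\Big(\frac{2\nu^3}\xi+\Big(1+\frac bt\Big)\xi^2\Big).$$

Applying the inequality of arithmetic and geometric means to the last bracket gives

$$(\mathcal T^2\mathcal W)^{1/3}\ge\theta A_1(t)+(1-\theta)A_2(t),\qquad A_1=\frac{t+2}{3t^{1/3}},\quad A_2=\Big(1+\frac bt\Big)^{1/3},$$

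with equality only if $\xi^3=y^3/(b+t)$.

Both $A_1$ and $A_2$ are strictly convex in $\ln t$, and both equal $K^{1/3}$ at $t=q$ by (7). Since $A_1'(q)>0>A_2'(q)$, some $\theta^*\in(0,1)$ makes $t=q$ a stationary point of the weighted sum. It is then the unique minimizer. ∎

*Proof of Theorem 2.* Take $\theta=\theta^*$ and, without loss of generality, $\varepsilon<1$. Suppose that one of the two implications fails for $u=u_n$ and infinitely many $n$. By (11), a subsequence of the offending laps has finite limits with $\tau^2\omega<K$. This contradicts Lemmas 3 and 4. ∎

### C. Comparison to Avoiding the Singular Speed

For an energy multiplier $\lambda$, the singular speed of [1] is $(2\lambda)^{-1/3}$ in our units. We formalize the rule of [1, Sec. II-A] as follows. A lift-and-coast lap $v$ with cap $p$ is *singularity-avoiding* if there is $\lambda\ge0$ such that:

- $v$ minimizes $T+\lambda W$ among all laps with power at most $p$;
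- $2\lambda v^3\le1$ everywhere.

**Theorem 3.** *For a car with $c=0$ and no cornering drag, there is a number $R$ with*

$$R>\sqrt K\qquad\text{and}\qquad R\ge\frac{6-3\eta}{5-3\eta}$$

*for which the following holds. For every $\varepsilon>0$, there are a track and a lap $u$ such that every singularity-avoiding lap with $W(v)\le W(u)$ has $T(v)\ge(R-\varepsilon)T(u)$.*

*Proof.* Fix $\theta$, and let $v_n$ be singularity-avoiding laps as in Lemma 3. Since $\max v_n\to y$, we may assume that their multipliers tend to some $\lambda\le1/(2y^3)$.

For $0<\tilde\xi^3<y^3/b$, consider the following competitor with power at most $p_n$. It takes the corners at speed $w/2$ and accelerates with force $\min\{p_n/v,G_0\}$. On a short straight, it holds the speed $\tilde\xi/n$ once that is reached. It slows for each corner with $vv'=-n^2$.

On a long straight its speed approaches $y_n$ exponentially in $s$. On a short straight, drag is negligible and the grip limit binds only at speeds $O(n^{-2})$. The acceleration there takes time $(1+o(1))\tilde\xi^2/(2p_nn^2)$ and distance $(1+o(1))\tilde\xi^3/(3p_nn^3)<\ell$. Hence the competitor's time and energy, divided by $n$, tend to $\mathcal T(y,\tilde\xi)$ and $\mathcal W(y,\tilde\xi)$.

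By the minimality of $v_n$ and Lemma 3, $\xi$ minimizes $\mathcal T(y,\cdot)+\lambda\mathcal W(y,\cdot)$ over $0<\xi^3\le y^3/b$. Differentiating gives

$$\xi^3=\frac{y^3}{b+t},\qquad t=2\lambda y^3\in[0,1].$$

The product $\mathcal T^2\mathcal W$ depends only on $\theta$ and $\xi/y$. Let $R(\theta)^2$ be its minimum over $t\in[0,1]$. We have shown that $\tau^2\omega\ge R(\theta)^2$. As in the proof of Theorem 2, the claim follows with $R=\sup_\theta R(\theta)$.

Since $q>1$, the equality condition of Lemma 4 gives $R(\theta^*)>\sqrt K$. Finally, as $\theta\to0$,

$$R(\theta)\to\min_{0\le t\le1}\Big(1+\frac b{2(b+t)}\Big)=\frac{6-3\eta}{5-3\eta}.\qquad∎$$

**Table I.** Worst-case ratios under Assumption 1, without rolling resistance or cornering drag.

| $\eta$ | $q$ | Energy, best cap ($K$) | Time, best cap ($\sqrt K$) | Time, avoiding the singular speed |
|---|---|---|---|---|
| 0 | 2.321 | 1.287 | 1.135 | ≥ 1.200 |
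| 1/2 | 2.824 | 1.472 | 1.213 | ≥ 1.285 |
| 3/4 | 3.502 | 1.761 | 1.327 | ≥ 1.363 |
| 5/6 | 4 | 2 | $\sqrt2$ | $>\sqrt2$ |

The price grows without bound as $\eta\to1$. Efficient regeneration makes hard acceleration cheap, and a low cap gives up that advantage.

## IV. Conclusion

This paper bounded the cost of lift-and-coast driving with one power setting, under Assumption 1 and independently of the number of corners. Without rolling resistance and cornering drag, the bound is exact. For such cars without regeneration, a better choice of cap and lift points lowers the worst-case time loss from at least 20% to 13.5%, and no fixed number of extra lifts per straight lowers it further.

The extremal examples combine very long straights, many tight corners and very small budgets. They limit what can be guaranteed and do not predict the loss on an existing circuit. We have not determined the exact constant for a given positive rolling resistance or cornering drag. It is also open how the constant falls when straights have bounded length, or when the driver can select among several power settings.

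## Appendix

### Vehicle Model and Units

In the notation of [1], we take the vehicle mass $m$ as the unit of mass and $2m/((c_d+c_rc_l)A\rho)$ as the unit of length. In these units,

$$c=c_rg,\qquad\gamma=1+\tfrac12c_\kappa|\kappa|,\qquad G_0=\mu_xg,\qquad d=\frac{\mu_xc_l}{c_d+c_rc_l},\qquad\eta=\eta^+\eta^- .$$

For a given net force, the cheapest motor force is $\max\{F_v,-P_r/v\}$. The battery energy per lap is then $W/\eta^++F_{b,0}L$. Theorem 1(a) therefore also holds for battery energy with an auxiliary load $F_{b,0}\ge0$. All other statements concern $W$.

To illustrate Assumption 1, take $m=1000$ kg, $P=400$ kW, $\mu_x=1.4$, $c_dA=1.2$ m², $c_lA=3.5$ m² and $\rho=1.2$ kg/m³. The base speed is below 30 m/s. At that speed, downforce is below 20% of the weight and air drag is below 5% of the static grip.

### Proof of Lemma 2 for $v<u$

Define $v_0\le v_b$ and $G_1$ by

$$G_1=p/v_0=G_0+dv_0^2 .$$

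Assumption 1 gives $G_1\le2G_0$ and $dv_0^2\le G_1/2$. Put $r=v/u<1$ and $z=v_0/v$, and set

$$\Omega=\beta\Big[v^2\Big(r-\frac32\Big)+(1-r)\,v_0^2\,\frac{1+\min\{1,z^2\}}2\Big].$$

Write $a_u=F_u-D_u$ and $a_v=F_v-D_v$. Then $r'=r(a_v-r^2a_u)/v^2$, and differentiation gives

$$\Omega'/\beta=-\big[3(1-r)+Z\big]a_v-(1-\zeta)r^3a_u-S, \tag{12}$$

where

$$\begin{aligned}z\le1:&\qquad\zeta=\tfrac12(z^2+z^4),&&Z=\zeta r+(1-r)z^4,&&S=0;\\ z>1:&\qquad\zeta=1,&&Z=r,&&S=(z^2-1)\,r\,(a_v-r^2a_u).\end{aligned}$$

In both cases $0\le\zeta\le1$ and $0\le Z\le\zeta r+1-r$.

From (6), $v\le y$ and $K\ge1+\beta$, we obtain

$$\mu\Big(\frac1v-\frac1u\Big)\le3\beta(1-r)\Big(\frac pv-c\Big),\qquad D_v-KD_u\le-\gamma u^2(1-r^2)-\beta D_u .$$

Combining these bounds with (12) and $-(1-\zeta)r^3F_u\le F_u^-$ yields

$$\Delta/\beta\le F_u^-+J+c\,C_1+\gamma u^2C_2,$$

where

$$\begin{aligned}J&=3(1-r)(p/v-F_v)-ZF_v-S,\\ C_1&=Z+(1-\zeta)r^3-1,\\ C_2&=3(1-r)r^2+Zr^2+(1-\zeta)r^3-1-(1-r^2)/\beta .\end{aligned}$$

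The bound on $Z$ gives $C_1\le0$. Together with $\beta\le2$, it also gives

$$C_2\le(1-r)\big[3r^2-(1+r)(1+1/\beta)\big]\le0 .$$

It remains to prove $J\le0$.

*Case $z\le1$.* If $F_v=p/v$, the claim is immediate. Otherwise $F_v=G(s,v)<p/v=zG_1$. Write $F_v=hG_1$ and $t=h/z<1$. By (4) and $v\ge v_0$,

$$F_v^2\ge(1-r^2)G_0(G_0+2dv_0^2)=(1-r^2)(G_1^2-d^2v_0^4),$$

so $h^2\ge\frac34(1-r^2)$. Hence

$$3(1-r)(z-h)\le\frac{hz^2}{1+r}\,4t(1-t).$$

On the other hand,

$$\frac{(1+r)Z}{z^2}=\frac{r(1+r)}2+(1+r)\Big(1-\frac r2\Big)z^2\ge r^2+z^2\ge r^2+(1-r^2)\frac3{4t^2}\ge4t(1-t).$$

The last step uses $4t(1-t)\le1$ and $t^3(1-t)\le27/256<3/16$. Therefore $3(1-r)(z-h)\le Zh$, which is $J\le0$.

*Case $z>1$.* Wherever $v<\min\{u,v_0\}$, the converted car is grip-limited. There, (3), (4) and $c\le G_0/3$ give

$$F_v\ge G_0\sqrt{1-r^4},\qquad a_v-r^2a_u\ge(1-r^2)(G_0-c)\ge\tfrac23(1-r^2)G_0 . \tag{13}$$

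In particular, $r$ is strictly increasing there.

Consider the maximal interval ending at the current point on which $v<\min\{u,v_0\}$. It is bounded, because $r$ is periodic. At its left end $r<1$, so $v=v_0$ there. Thus $v'<0$ on a subset of positive measure, and on this subset

$$G_0\sqrt{1-r^4}\le F_v<D_v\le G_0/3 .$$

Since $r$ increases, $r^4\ge8/9$ at the current point. It follows that

$$\tfrac23r(1+r)\ge1,\qquad\frac{r\sqrt{1-r^4}}{1-r}=\frac{r(1+r)(1+r^2)}{\sqrt{1-r^4}}\ge12r^4\ge\frac{32}3 .$$

Finally, $p/v\le2zG_0$ and (13) give

$$\frac J{(1-r)G_0}\le6z-\frac{32}3-(z^2-1)\le10-\frac{32}3<0 .$$

This completes the proof of Lemma 2. ∎
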